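# Nearly Linear Time Minimization of Decomposable Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many energy functions in machine learning are sums of concave functions of nonnegative modular functions. Stobbe and Krause called these functions *decomposable*, and gave an algorithm whose iteration bound is proportional to $1/\varepsilon$ for accuracy $\varepsilon$. Later methods have a logarithmic dependence on $1/\varepsilon$, but their running time bounds become quadratic when the terms involve many variables. We give an algorithm, RCF, that has neither drawback. For arbitrary concave functions and weights with total support size $N$, each iteration solves one maximum flow problem with $O(N\log N)$ arcs and shrinks a certified bound on the error by a constant factor. With current flow algorithms, the running time is nearly linear in both $N$ and $\log(1/\varepsilon)$. The method extends to the proximal and parametric problems. We also show that no single network of comparable size can represent these functions.

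## 1 Introduction

Image segmentation, hypergraph clustering and MAP inference often lead to the minimization of a submodular set function. This problem is solvable in polynomial time, but general methods are costly. For example, a recent strongly polynomial algorithm for $n$ variables uses $\tilde O(n^2)$ function evaluations and $\tilde O(n^3)$ further operations [7]. Large instances therefore call for more structure.

Stobbe and Krause [18] identified one useful structure: the objective is a sum of *potentials*, each a concave function of a weighted count of the chosen elements. Their main theorem states that their SLG algorithm reaches accuracy $\varepsilon$ in $O(D/\varepsilon)$ iterations, where $D$ is the sum of the coefficients when the objective is expanded into threshold potentials. Since then, linearly convergent methods have been found [1, 6, 8, 15, 17], and maximum flow has been solved in almost linear [3, 4] and then nearly linear time [20]. These advances give nearly linear bounds when every potential has few variables or few linear pieces. They do not cover large, strictly concave potentials, such as the region potentials in the experiments of [18]. For sums of those, every high-accuracy bound we know of is at least quadratic in the worst case.

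In this paper, we obtain a nearly linear bound for the entire class. Our algorithm, RCF, needs $O(\log(\Gamma/\varepsilon))$ iterations, where $\Gamma\le nD/2$ measures the magnitude of the potentials. An iteration consists of one maximum flow computation on a network with $O(N\log N)$ arcs and integer capacities $O(N)$, where $N$ is the input size. Only values of the concave functions are used. The bounds do not depend on their smoothness, on their number of pieces, or on the ratios between weights. The main new ingredient is a sparse network that approximates a potential within a factor of two, up to a controlled additive error, *after any point of its base polytope has been subtracted from it*.

## 2 Background on Submodular Minimization and Flows

Let $E=\{1,\dots,n\}$. For $\boldsymbol x\in\mathbb R^n$, we write $\boldsymbol x[k]$ for a component and $\boldsymbol x(A)=\sum_{k\in A}\boldsymbol x[k]$. We put $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, and $\triangle$ denotes symmetric difference. A function $f:2^E\to\mathbb R$ is *submodular* if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$. We take $f(\emptyset)=0$ and write $f^*=\min_A f(A)$. The *base polytope* and the *Lovász extension* of $f$ are

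$$B(f)=\{\boldsymbol v:\ \boldsymbol v(E)=f(E),\ \boldsymbol v(A)\le f(A)\text{ for all }A\},\qquad \tilde f(\boldsymbol x)=\max_{\boldsymbol v\in B(f)}\boldsymbol v\cdot\boldsymbol x .$$

The extension agrees with $f$ on indicator vectors, and its minimum over $[0,1]^n$ is $f^*$ [16]. So an $\varepsilon$-optimal set also solves the continuous problem treated by SLG.

Suppose that $f(A)=\boldsymbol c(A)+\sum_j f_j(A)$, and choose bases $\boldsymbol v_j\in B(f_j)$. The *residuals* $g_j(A)=f_j(A)-\boldsymbol v_j(A)$ are nonnegative. With $\boldsymbol z=\boldsymbol c+\sum_j\boldsymbol v_j$ and $\ell(\boldsymbol z)=\sum_k\min(\boldsymbol z[k],0)$, we have

$$f(A)-\ell(\boldsymbol z)=\sum_{k\in A}\boldsymbol z[k]^+ +\sum_{k\notin A}\boldsymbol z[k]^- +\sum_j g_j(A). \tag{1}$$

In particular, $\ell(\boldsymbol z)\le f^*$. Kolmogorov [15] raises this lower bound by augmenting paths and capacity scaling. Axiotis et al. [1], whose work is the closest to ours, replace each residual by a graph, improve the bases by flow computations, and repeat. We adopt this outer scheme from them. Their graphs apply to arbitrary submodular terms, but a term on $r$ variables costs $O(r^2)$ arcs and an approximation factor of $O(r^2)$, which multiplies the number of iterations.

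Our reduction works with any exact maximum flow algorithm. To state running times, we use two results for directed networks with $m$ nodes and arcs and integer capacities at most $m^{O(1)}$. A maximum flow and a minimum cut can be found

- deterministically in $m^{1+o(1)}$ time, by van den Brand et al. [3], building on [4];
- by a Las Vegas algorithm in $m\log^{O(1)}m$ expected time, by a recent preprint of Wice [20].

## 3 The Decomposable Minimization Problem

We minimize functions of the form

$$f(A)=\boldsymbol c(A)+\sum_j\phi_j(\boldsymbol w_j(A)), \tag{2}$$

where $\boldsymbol w_j\ge\boldsymbol 0$, $W_j=\boldsymbol w_j(E)>0$, and each $\phi_j:[0,W_j]\to\mathbb R$ is concave. Each potential $f_j(A)=\phi_j(\boldsymbol w_j(A))$ is submodular [18]. Let $R_j$ be the support of $\boldsymbol w_j$. We measure the size and the magnitude of an instance by

$$N=n+\sum_j|R_j|,\qquad \Gamma=\sum_j M_j,\qquad M_j=2\phi_j(W_j/2)-\phi_j(0)-\phi_j(W_j).$$

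An arithmetic operation, a comparison, or an evaluation of one $\phi_j$ at a point of its interval counts as one operation.

We may subtract from $\phi_j$ its chord over $[0,W_j]$, move the linear part into $\boldsymbol c$, and drop the constant. This leaves $M_j$ unchanged, so from now on we assume

$$\phi_j(0)=\phi_j(W_j)=0,\qquad 0\le\phi_j\le M_j. \tag{3}$$

For the upper bound, note that $W_j/2$ is a convex combination of any $y\in[0,W_j]$ and an endpoint, with coefficient at least $1/2$ on $y$. Hence $\phi_j(W_j/2)\ge\phi_j(y)/2$. By (3), $\boldsymbol 0\in B(f_j)$.

**Examples.** A *threshold potential* has $\phi_j=d_j\min(y_j,\cdot)$ before normalization, and so $M_j\le d_jW_j/2$. Under the convention $\boldsymbol w_j\le\boldsymbol 1$ of [18], this gives $\Gamma\le nD/2$, where $D=\sum_jd_j$. A threshold potential is a cut function with one auxiliary node. An explicit list of them can therefore be minimized with one flow computation, and we claim nothing new in that case.

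A *cardinality potential* has the form $\phi_j(|A\cap R_j|)$. The region potential $|A\cap R_j|\,|R_j\setminus A|$, which is the cut function of a clique, is a common example. The standard exact graph representations of a strictly concave cardinality potential have $\Theta(|R_j|^2)$ arcs [14, 19]. Veldt, Benson and Kleinberg [19] obtain sparser graphs by accepting a multiplicative error.

Potentials with nonuniform weights arise in hypergraph cuts with edge-dependent vertex weights. The exact representation of Zhu and Segarra [21] uses up to one auxiliary node for each subset sum of $\boldsymbol w_j$. This growth cannot be avoided. Say that a network *represents $f$ within $\varepsilon$* if, up to one additive constant, $f(A)$ is always within $\varepsilon$ of the least capacity of a source–sink cut whose source side meets $E$ in $A$.

**Proposition 1** *For every $n$ there is an integer-valued potential on $n$ variables, with $\Gamma\le4^n$, such that every network representing it within $1/8$ has $\Omega(2^n/n)$ arcs.*

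The proof is in Appendix A. Thus a representation of size polynomial in $N$ and $\log(\Gamma/\varepsilon)$ does not exist in general, and we will use a sequence of networks.

## 4 The RCF Algorithm for Concave Potentials

We first build a sparse network for the residual of one potential. We then join these networks and show that a single maximum flow removes a constant fraction of the error bound. Finally, we discuss exact solutions and their certificates.

### 4.1 The Chain Network of a Residual Potential

Fix one potential and drop the index $j$. All sets in this subsection are subsets of its support $R$. Let $\boldsymbol v$ be a base of the potential, and let $g(A)=\phi(\boldsymbol w(A))-\boldsymbol v(A)$.

The difficulty is cancellation. The residual can be far smaller than the potential, so a good relative approximation of $\phi$ may be a useless approximation of $g$. We therefore write $g$ as a sum of nonnegative terms before rounding anything.

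Give each $k\in R$ the *slope* $s_k=\boldsymbol v[k]/\boldsymbol w[k]$. For $t\in\mathbb R$ and any set $P$ with $\{k:s_k>t\}\subseteq P\subseteq\{k:s_k\ge t\}$, we have

$$g(A)=\Big[\phi(\boldsymbol w(A))-t\big(\boldsymbol w(A)-\boldsymbol w(P)\big)-\boldsymbol v(P)\Big]+\sum_{k\in A\triangle P}\boldsymbol w[k]\,|t-s_k|. \tag{4}$$

Indeed, the last sum equals $t(\boldsymbol w(A)-\boldsymbol w(P))-\boldsymbol v(A)+\boldsymbol v(P)$. When $t$ is a supergradient of $\phi$ at $\boldsymbol w(A)$, the bracket is at least $g(P)\ge0$. Parametrizing a concave potential by a slope goes back at least to Fujishige and Iwata [10]. The use of (4) is that each element interacts with $t$ only through the distance $|t-s_k|$, which we can round to a few dyadic scales.

Fix a resolution $\delta>0$ and an integer $L\ge1$, and put $U=2^L\delta$. For $a\ge0$, write $\langle a\rangle=\min(U,\delta\lfloor a/\delta\rfloor)$. Let $t_1<\dots<t_m$ be the distinct numbers among

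$$s_k,\qquad s_k\pm2^i\delta/\boldsymbol w[k]\qquad(k\in R,\ 0\le i\le L).$$

Thus $m\le(2L+3)|R|$. With $t_0=-\infty$ and $t_{m+1}=\infty$, define for $0\le p\le m$

$$I_p=[t_p,t_{p+1}]\cap\mathbb R,\qquad P_p=\{k:s_k>t_p\},\qquad Y_p=\boldsymbol w(P_p).$$

Every slope is a grid point, so (4) holds with $P=P_p$ for all $t\in I_p$. To represent the bracket in (4), set $\eta_0=\eta_m=0$ and, for $0<p<m$,

$$\eta_p=\sup_{0\le y\le W}\Big[\phi(y)-\max_{t\in I_p}t\,(y-Y_p)\Big]-\boldsymbol v(P_p). \tag{5}$$

Taking $y=Y_p$ shows that $\eta_p\ge g(P_p)\ge0$. A rough estimate of this one-dimensional maximum is enough.

**Lemma 1** *Let $K\ge2$ be an integer with $2^K\delta\ge4M$. Given $Y_p$ and $\boldsymbol v(P_p)$, we can compute in $O(L+\log K)$ operations a multiple $\hat\eta_p$ of $\delta$ such that*

$$0\le\hat\eta_p\le\min(\eta_p,U),\qquad\text{and}\qquad \eta_p\le2\hat\eta_p+3\delta\ \text{ if }\hat\eta_p<U .$$

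We encode the choice of an interval by a chain of nodes, as Ishikawa [12] does for ordered labels. The *chain network* has the nodes $R$ and one auxiliary node $u(t_p)$ for each grid point. Let $\gamma_0=\delta$ and $\gamma_i=2^{i-1}\delta$ for $i\ge1$, so that $\gamma_0+\dots+\gamma_i=2^i\delta$. The arcs are as follows.

| Arc | Capacity | Range |
|---|---|---|
| $u(t_p)\to u(t_{p+1})$ | $U$ | $0<p<m$ |
| $u(t_{p+1})\to u(t_p)$ | $\hat\eta_p$ | $0<p<m$ |
| $k\to u(s_k+2^i\delta/\boldsymbol w[k])$ | $\gamma_i$ | $k\in R,\ 0\le i\le L$ |
| $u(s_k-2^i\delta/\boldsymbol w[k])\to k$ | $\gamma_i$ | $k\in R,\ 0\le i\le L$ |

There are $O(L|R|)$ arcs, and all capacities are multiples of $\delta$ in $[0,U]$. Let $\kappa(A)$ be the minimum, over all sets $X$ of auxiliary nodes, of the total capacity of the arcs leaving $A\cup X$.

**Lemma 2** *For every $A\subseteq R$ we have $\kappa(A)\le g(A)$. If $\kappa(A)<U$, then also*

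$$g(A)\le2\kappa(A)+4|R|\delta .$$

The two lemmas are proved in Appendices B and C.

### 4.2 The RCF Algorithm for Minimizing Sums of Potentials

We return to the sum (2). Suppose that we hold bases $\boldsymbol v_j$ supported on $R_j$, a set $A$, and a number $\Delta>0$ with

$$f(A)-\ell(\boldsymbol z)\le\Delta. \tag{6}$$

Choose

$$L=\lceil\log_2(16N)\rceil,\qquad U=2\Delta,\qquad\delta=2^{-L}U, \tag{7}$$

so that $4N\delta\le\Delta/2$. Form a network $G$ from the chain networks of all the potentials. They share the nodes of $E$, but each keeps its own arcs and auxiliary nodes. For each $k\in E$, add an arc of capacity $\langle\boldsymbol z[k]^-\rangle$ from a source to $k$, and an arc of capacity $\langle\boldsymbol z[k]^+\rangle$ from $k$ to a sink.

Compute a maximum flow in $G$, of value $F$, and a minimum cut. Let $A'$ consist of the elements of $E$ on the source side of the cut. Let $\boldsymbol a_j[k]$ be the net flow leaving $k$ along arcs of the $j$th chain network. Set $\boldsymbol v_j'=\boldsymbol v_j+\boldsymbol a_j$ and $\boldsymbol z'=\boldsymbol c+\sum_j\boldsymbol v_j'$.

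**The new vectors are bases.** Let $S\subseteq R_j$, and let $X$ be any set of auxiliary nodes of the $j$th network. Flow is conserved at those nodes, so $\boldsymbol a_j(S)$ is the net flow leaving $S\cup X$ within that network. Minimizing the corresponding capacity over $X$ and applying Lemma 2 gives

$$\boldsymbol a_j(S)\le\kappa_j(S)\le g_j(S).$$

Taking $S=R_j$ and all the auxiliary nodes gives $\boldsymbol a_j(R_j)=0$. Since $\boldsymbol a_j$ vanishes outside $R_j$, we conclude that $\boldsymbol v'_j\in B(f_j)$.

**The lower bound rises by $F$.** By conservation at $k$, the change $\boldsymbol z'[k]-\boldsymbol z[k]$ is the flow from the source to $k$ minus the flow from $k$ to the sink. A negative component of $\boldsymbol z$ thus increases by the flow on its source arc and remains nonpositive. A nonnegative component receives no flow from the source and remains nonnegative. Therefore

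$$\ell(\boldsymbol z')=\ell(\boldsymbol z)+F. \tag{8}$$

As $\ell(\boldsymbol z')\le f(A)$, (6) implies $F\le\Delta<U$.

**The cut gives an upper bound.** The minimum cut has capacity $F$, so

$$\sum_{k\in A'}\langle\boldsymbol z[k]^+\rangle+\sum_{k\notin A'}\langle\boldsymbol z[k]^-\rangle+\sum_j\kappa_j(A'\cap R_j)\le F .$$

Every term on the left is nonnegative, and hence smaller than $U$. Each of the first $n$ terms has therefore lost at most $\delta$ in rounding, and the second part of Lemma 2 applies to the others. By (1),

$$f(A')-\ell(\boldsymbol z)\le2F+4N\delta\le2F+\Delta/2. \tag{9}$$

Combining (6), (8) and (9), and bounding a minimum by an average, we obtain

$$\min\big(f(A),f(A')\big)-\ell(\boldsymbol z')\le\min\big(\Delta-F,\ F+\Delta/2\big)\le\tfrac34\Delta. \tag{10}$$

So a large flow improves the lower bound, while a small flow reveals a good set. Repeating this step gives the *Residual Chain Flow* (RCF) algorithm.

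---
**Algorithm 1:** RCF: Residual Chain Flow

**Input:** A function (2) normalized as in (3); a tolerance $\varepsilon>0$.

1. Set $\boldsymbol v_j=\boldsymbol 0$ for all $j$, $\boldsymbol z=\boldsymbol c$, $A=\{k:\boldsymbol c[k]<0\}$ and $\Delta=\Gamma$.
2. While $f(A)-\ell(\boldsymbol z)>\varepsilon$:
   - Build $G$ with the parameters (7), using $K=\lceil\log_2(4\Gamma/\delta)\rceil$ in Lemma 1.
   - Compute a maximum flow and a minimum cut, and read off the vectors $\boldsymbol a_j$ and the set $A'$.
   - Set $\boldsymbol v_j\leftarrow\boldsymbol v_j+\boldsymbol a_j$ for all $j$, and $\boldsymbol z\leftarrow\boldsymbol c+\sum_j\boldsymbol v_j$.
   - If $f(A')<f(A)$, set $A\leftarrow A'$.
   - Set $\Delta\leftarrow3\Delta/4$.

**Output:** The set $A$ and the bases $\boldsymbol v_j$.

---

At the start, $f(A)-\ell(\boldsymbol z)=\sum_jf_j(A)\le\Gamma$, so (6) holds. By (10), every iteration preserves (6). The gap after $T$ iterations is thus at most $(3/4)^T\Gamma$.

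It remains to count the work in an iteration. The network $G$ has $O(NL)$ nodes and arcs. In units of $\delta$, its capacities are integers of size at most $2^L<32N$. Sorting the grids takes $O(N\log^2N)$ operations, after which prefix sums give all the $Y_p$ and $\boldsymbol v(P_p)$. Inside the loop we have $\Delta>\varepsilon$, so $\delta>\varepsilon/(16N)$ and $K=O(\log(N\Gamma/\varepsilon))$. Lemma 1 is called $O(NL)$ times. The updates and the evaluation of $f(A')$ take $O(NL)$ operations. We have proved our main result.

**Theorem 1** *Let $f$ be any decomposable function (2), let $\varepsilon>0$, and put $\Lambda=\log_2(4+\Gamma/\varepsilon)$.* RCF *returns a set $A$ with $f(A)\le f^*+\varepsilon$ after at most $\lceil\log_{4/3}(\Gamma/\varepsilon)\rceil$ iterations, and after none if $\varepsilon\ge\Gamma$. Each iteration consists of one maximum flow computation on a network with $O(N\log N)$ nodes and arcs and integer capacities below $32N$, together with $O(N\log N\log(N\Lambda))$ other operations.*

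The flow algorithms of Section 2 now give explicit running times.

**Corollary 1** *An $\varepsilon$-optimal set can be found deterministically in $N^{1+o(1)}\Lambda\log\Lambda$ operations using [3]. Using [20], it can be found in an expected $N(\log N)^{O(1)}\Lambda\log\Lambda$ operations.*

The dependence on $N$ cannot be improved beyond these lower-order factors, since the input must be read. Conversely, problem (2) contains directed minimum cut with linear size: the cut function of an arc $k\to l$ is $\min(1,|A\cap\{k,l\}|)-|A\cap\{l\}|$.

### 4.3 Exact Solutions and Certificates of Optimality

If $f$ is integer-valued, then RCF with $\varepsilon=1/2$ returns an exact minimizer. For example, consider a graph given as a union of cliques $R_j$ with polynomially bounded positive integer weights. A minimum $s$–$t$ cut in it takes $O(\log N)$ flows on $O(N\log N)$ arcs, although the graph may have $\Theta(N^2)$ edges.

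The output bases certify the accuracy through (1), and they can be checked without a flow computation. For each potential, sort $R$ by decreasing slope. Then check that $\boldsymbol v(R)=0$ and that $\boldsymbol v(P)\le\phi(\boldsymbol w(P))$ for every prefix $P$; compare [10, 15]. To see that this suffices, let $\psi$ interpolate the points $(\boldsymbol w(P),\boldsymbol v(P))$ linearly. The fractional knapsack bound gives $\boldsymbol v(A)\le\psi(\boldsymbol w(A))$, and concavity gives $\psi\le\phi$.

The certificate is also short. After $T$ iterations, every entry of $\boldsymbol v_j$ is an integer multiple of $4^{-T}2^{-L}\Gamma$. By (3), its absolute value is at most $M_j\le\Gamma$. So each entry is specified by $O(T+\log N)$ bits.

## 5 Extension to Proximal and Parametric Problems

When the Lovász extension serves as a regularizer, one needs the point

$$\boldsymbol x^*=\arg\min_{\boldsymbol x\in\mathbb R^n}\ \tilde f(\boldsymbol x)+\tfrac12\|\boldsymbol x\|^2 .$$

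A different center for the quadratic term can be absorbed into $\boldsymbol c$. The vector $-\boldsymbol x^*$ is the minimum norm point of $B(f)$, and the level sets of $\boldsymbol x^*$ minimize the functions $f^\lambda(A)=f(A)+\lambda|A|$ [2, 9].

Bisection on $\lambda$ is a known way to compute these level sets [11, 13]. It suits our class because restriction and contraction preserve the form (2), and all the subproblems at one depth have total size $N$. In Appendix D we bound the error caused by solving them approximately, and obtain the following.

**Theorem 2** *Let $f$ be normalized as in (3), let $C=\|\boldsymbol c\|_\infty+\Gamma$, and let $0<\varepsilon\le C$. With $O(\log^2(4nC/\varepsilon))$ iterations of* RCF *on instances of size $N$, we can compute a vector $\boldsymbol x$ such that*

$$\|\boldsymbol x-\boldsymbol x^*\|_\infty\le\varepsilon\qquad\text{and}\qquad f^\lambda(\{k:\boldsymbol x[k]\ge\lambda\})\le\min_Af^\lambda(A)+\varepsilon\quad\text{for all }\lambda\in\mathbb R .$$

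## 6 Comparison of Running Times

Our comparison concerns worst-case bounds; we have not implemented RCF. Relative to SLG, the iteration bound falls from $O(D/\varepsilon)$ to $O(\log(nD/\varepsilon))$, and an iteration costs nearly the same as one pass over the input.

The table lists the later methods. Here $r=\max_j|R_j|$ and $N_2=n+\sum_j|R_j|^2$. We suppress factors logarithmic in the size, the magnitudes and $1/\varepsilon$, and we give every method the benefit of nearly linear maximum flow. See [19] for a fuller account of these bounds.

| Method | Potentials | Guarantee | Bound |
|---|---|---|---|
| Capacity scaling [15] | cardinality | exact | $N^2$ |
| Exact graph reduction [14, 19] | cardinality | exact | $N_2$ |
| Sparse graph reduction [19] | nonnegative cardinality | factor $1+\alpha$ | $N/\alpha$ |
| Accelerated coordinate descent [6, 8] | all | additive $\varepsilon$ | $nN$, granting linear-time projections |
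| Residual graphs [1] | all | additive $\varepsilon$ | $r^2N_2$, plus minimizations of single terms |
| **RCF** | **all** | **additive $\varepsilon$** | $\boldsymbol N$ |

"All" refers to the potentials in (2). The methods of [1, 6, 8] also handle arbitrary submodular terms, which ours does not. For general terms, Dong et al. [5] need only a nearly linear number of subgradient queries, but that bound does not include the remaining computation.

For a concrete case, take $O(n)$ pairwise terms and $\lceil\log n\rceil$ strictly concave cardinality potentials on regions of size $\Theta(n)$, all with polynomially bounded integer values. Each earlier exact or additive bound in the table is then at least $n^2$. RCF finds an exact minimizer in $\tilde O(n)$ expected time, or deterministically in $n^{1+o(1)}$ time.

## 7 Conclusion

We have reduced the minimization of an arbitrary decomposable submodular function to logarithmically many flow problems of nearly linear size. A concave potential may have no small graph representation, but each of its residuals has a small approximate one, and this is enough for geometric convergence. Up to logarithmic factors, the whole class introduced by Stobbe and Krause is therefore as easy to minimize as its pairwise members.

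## A Proof of Proposition 1

Let $\boldsymbol w[k]=2^{k-1}$ and $W=2^n-1$, so that the subset sums are $0,1,\dots,W$. For bits $b_1,\dots,b_{W-1}$, with $b_0=b_W=0$, define $\phi(y)=y(W-y)+b_y$ at the integers and interpolate linearly. The second differences are $-2+b_{y-1}-2b_y+b_{y+1}\le0$, so $\phi$ is concave. This gives $2^{W-1}$ distinct integer-valued potentials $f$. Each satisfies $0\le f\le W^2/4+1$ and $\Gamma\le W^2/2+2\le4^n$.

Suppose that each is represented within $1/8$ by a network with at most $m$ arcs. We may assume $1\le m\le2^n$. For one such network, let $\kappa(A)$ be the least capacity of a cut whose source side meets $E$ in $A$. We modify the network in three steps.

1. Pass to the residual network of a maximum flow. It has at most $2m$ arcs, and all cut capacities drop by the same constant. Now $\min_A\kappa(A)=0$, so $\kappa(A)\le W^2/4+5/4\le4^n$ for all $A$.
2. Lower every capacity above $4^n$ to $4^n$. This does not change $\kappa$.
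3. Round capacities down to multiples of $1/(16m)$. This lowers each $\kappa(A)$ by at most $1/8$.

In the resulting network, $\kappa(A)-\kappa(\emptyset)$ is within $3/8$ of the integer $f(A)$. So the network determines $f$. After isolated auxiliary nodes are deleted, it has at most $n+2+4m$ nodes. Counting lists of $2m$ arcs, with zero capacities allowed, gives

$$\Big[(n+2+4m)^2\,(16m\,4^n+1)\Big]^{2m}\ge2^{2^n-2}.$$

The logarithm of the left side is $O(mn)$. Hence $m=\Omega(2^n/n)$. ∎

## B Proof of Lemma 1

Set $\hat\eta_0=\hat\eta_m=0$. For $0<p<m$, write $Y=Y_p$. Splitting the supremum in (5) at $y=Y$ gives $\eta_p=g(P_p)+\max(\alpha_+,\alpha_-)$, where

$$\alpha_+=\sup_{0\le\xi\le W-Y}\big[\phi(Y+\xi)-\phi(Y)-t_{p+1}\xi\big],\qquad \alpha_-=\sup_{0\le\xi\le Y}\big[\phi(Y-\xi)-\phi(Y)+t_p\xi\big].$$

Both have the form $\alpha=\sup_{[0,Z_0]}h$, where $h$ is concave and $h(0)=0$. By (3), $|h(\xi)+b\xi|\le M$, with $b=t_{p+1}$ and $b=-t_p$ respectively.

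Put $Z=Z_0$ if $b\le0$, and $Z=\min(Z_0,M/b)$ otherwise. Then $h$ is negative beyond $Z$, so $\alpha=\sup_{[0,Z]}h$. Also $h(Z)\ge-2M$. If $Z=0$, set $\tilde\alpha=\alpha=0$. Otherwise, let $\xi_i=2^{-i}Z$ and

$$\tilde\alpha=\max\big(0,h(\xi_0),\dots,h(\xi_K)\big)\le\alpha .$$

By concavity, the sign of $h(\xi_i)-h(\xi_{i+1})$ is monotone in $i$. Binary search therefore finds $\tilde\alpha$ with $O(\log K)$ evaluations. (The powers $2^{-i}$ are tabulated once for the whole run.)

We claim that $\alpha\le2\tilde\alpha+\delta$. Take any $\xi\in(0,Z]$ with $h(\xi)>0$.

- If $\xi\ge\xi_K$, then some $\xi_i$ lies in $[\xi/2,\xi]$. Concavity gives $\tilde\alpha\ge h(\xi_i)\ge(\xi_i/\xi)h(\xi)\ge h(\xi)/2$.
- If $\xi<\xi_K$, then $\xi_K=(1-\beta)\xi+\beta Z$ with $0<\beta\le2^{-K}\le1/2$. Concavity gives $\tilde\alpha\ge h(\xi)/2-2^{1-K}M\ge h(\xi)/2-\delta/2$.

This proves the claim. Since $g(P_p)\ge0$, the number $\tilde\eta=g(P_p)+\max(\tilde\alpha_+,\tilde\alpha_-)$ satisfies $0\le\tilde\eta\le\eta_p\le2\tilde\eta+\delta$.

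We return $\hat\eta_p=\langle\tilde\eta\rangle$, which binary search computes in $O(L)$ operations. If $\hat\eta_p<U$, then $\tilde\eta<\hat\eta_p+\delta$, and so $\eta_p\le2\hat\eta_p+3\delta$. ∎

## C Proof of Lemma 2

**Rounded distances.** For $t$ in the interior of $I_p$, let $q_{k,p}$ be the largest member of $\{0,\delta,2\delta,4\delta,\dots,2^L\delta\}$ that does not exceed $\boldsymbol w[k]\,|t-s_k|$. By the choice of the grid, this does not depend on $t$. By continuity, for every $t\in I_p$, including the endpoints,

$$q_{k,p}\le\boldsymbol w[k]\,|t-s_k|,\qquad\text{and}\qquad\boldsymbol w[k]\,|t-s_k|\le2q_{k,p}+\delta\ \text{ if }q_{k,p}<U. \tag{11}$$

On the two unbounded intervals we have $q_{k,0}=q_{k,m}=U$, $P_0=R$ and $P_m=\emptyset$.

**Cut capacities.** For $0\le p\le m$, let $X_p=\{u(t_{p+1}),\dots,u(t_m)\}$. We claim that the capacity leaving $A\cup X_p$ is

$$\kappa_p(A)=\hat\eta_p+\sum_{k\in A\triangle P_p}q_{k,p}. \tag{12}$$

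If $0<p<m$, the only chain arc that leaves is $u(t_{p+1})\to u(t_p)$. If $p\in\{0,m\}$, none leaves. So the chain contributes $\hat\eta_p$.

Now fix $t$ in the interior of $I_p$. A node $u(\tau)$ belongs to $X_p$ exactly when $\tau>t$. The $i$th arc out of $k$ is thus cut exactly when $k\in A$ and $2^i\delta<\boldsymbol w[k](t-s_k)$. Since $\gamma_0+\dots+\gamma_i=2^i\delta$, these arcs contribute $q_{k,p}$ if $k\in A\setminus P_p$, and zero otherwise. Similarly, the $i$th arc into $k$ is cut exactly when $k\notin A$ and $2^i\delta<\boldsymbol w[k](s_k-t)$. These arcs contribute $q_{k,p}$ if $k\in P_p\setminus A$, and zero otherwise. This proves (12).

**The first inequality.** We have $\kappa_m(\emptyset)=\kappa_0(R)=0$, which handles $A=\emptyset$ and $A=R$. For any other $A$, the point $y=\boldsymbol w(A)$ lies in $(0,W)$, so $\phi$ has a finite supergradient $t$ there. Choose $p$ with $t\in I_p$. For all $y'\in[0,W]$,

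$$\phi(y')-t(y'-Y_p)-\boldsymbol v(P_p)\le\phi(y)-t(y-Y_p)-\boldsymbol v(P_p). \tag{13}$$

The right side is the bracket in (4), and it is at least $\eta_p$. For $0<p<m$, this follows from (5) because $t\in I_p$. For $p\in\{0,m\}$, take $y'=Y_p$, where the left side of (13) is $g(P_p)=0=\eta_p$. By (4), (11) and Lemma 1,

$$g(A)\ge\eta_p+\sum_{k\in A\triangle P_p}q_{k,p}\ge\kappa_p(A)\ge\kappa(A).$$

**The second inequality.** Suppose that $\kappa(A)<U$, and let $X$ attain the minimum. No arc $u(t_p)\to u(t_{p+1})$ is cut, so $X=X_p$ for some $p$. Every term in (12) is then smaller than $U$.

If $p\in\{0,m\}$, this forces $A=P_p$, and $g(A)=0$. Otherwise, choose the endpoint $t$ of $I_p$ that maximizes $t(\boldsymbol w(A)-Y_p)$. For this $t$, the bracket in (4) is at most $\eta_p$ by (5). Lemma 1 and (11) give

$$g(A)\le2\hat\eta_p+3\delta+\sum_{k\in A\triangle P_p}(2q_{k,p}+\delta)\le2\kappa(A)+(|R|+3)\delta\le2\kappa(A)+4|R|\delta .$$

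This completes the proof. ∎

## D Proof of Theorem 2

We use the following standard fact [2, 9]: $-\boldsymbol x^*\in B(f)$, and every level set $S_\lambda=\{k:\boldsymbol x^*[k]>\lambda\}$ satisfies $f(S_\lambda)=-\boldsymbol x^*(S_\lambda)$. Thus $f^\lambda(A)\ge\sum_{k\in A}(\lambda-\boldsymbol x^*[k])$, with equality at $A=S_\lambda$. It follows that

$$f^\lambda(A)-\min f^\lambda\ge\sum_{k\in A\triangle S_\lambda}|\boldsymbol x^*[k]-\lambda|. \tag{14}$$

By (3), adding one element to a set changes $f$ by at most $C$ in absolute value. Hence $E$ minimizes $f^\lambda$ for $\lambda\le-C$, and $\emptyset$ does so for $\lambda\ge C$.

**The procedure.** Put $H=\lceil\log_2(4nC/\varepsilon)\rceil$ and $\theta=2^{-H-1}\varepsilon$. Start with $A_{-C}=E$ and $A_C=\emptyset$, and perform $H$ rounds. In a round, consider each pair $a<b$ of consecutive parameters treated so far, and let $\lambda=(a+b)/2$. Among the sets between $A_b$ and $A_a$, choose one, $A_\lambda$, that minimizes $f^\lambda$ to within $\theta$. The sets remain nested. Finally, let $\boldsymbol x[k]$ be the largest treated parameter $a$ with $k\in A_a$.

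**The cost.** We store only the nonempty blocks $Q=A_a\setminus A_b$, with their parameters. They partition $E$, and an empty block requires no choice. One round amounts to minimizing

$$S\ \mapsto\ \sum_Q\Big[f^{\lambda_Q}\big(A_{b_Q}\cup(S\cap Q)\big)-f^{\lambda_Q}(A_{b_Q})\Big]. \tag{15}$$

This function separates over the blocks, so a $\theta$-optimal set is $\theta$-optimal in each block.

Function (15) has the form (2). Each pair $(j,Q)$ with $R_j\cap Q\ne\emptyset$ contributes the concave function $y\mapsto\phi_j(\boldsymbol w_j(A_{b_Q})+y)-\phi_j(\boldsymbol w_j(A_{b_Q}))$, with the weights $\boldsymbol w_j$ restricted to $Q$. The total size is still $N$. Sorting each $R_j$ by block gives all the offsets in $O(N\log N)$ operations.

Each new potential has magnitude at most $2M_j$, so the magnitude of (15) is at most $2n\Gamma$. By Theorem 1, a round takes $O(\log(4+n\Gamma/\theta))=O(H)$ iterations. The total is $O(H^2)$.

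**The error.** Suppose that $A_a$ and $A_b$ are $e$-optimal for $f^a$ and $f^b$ among all subsets of $E$. Let $S$ minimize $f^\lambda$, and put $S'=S\cup A_b$ and $S''=S'\cap A_a$. Submodularity and $a\le\lambda\le b$ give

$$f^\lambda(S')-f^\lambda(S)\le f^\lambda(A_b)-f^\lambda(S\cap A_b)\le f^b(A_b)-f^b(S\cap A_b)\le e,$$

$$f^\lambda(S'')-f^\lambda(S')\le f^\lambda(A_a)-f^\lambda(S'\cup A_a)\le f^a(A_a)-f^a(S'\cup A_a)\le e .$$

Since $A_b\subseteq S''\subseteq A_a$, the set $A_\lambda$ is $(2e+\theta)$-optimal among all subsets of $E$. By induction, every set has error at most $(2^H-1)\theta\le\varepsilon/2$ after $H$ rounds.

The final parameters have spacing $h=2C/2^H\le\varepsilon/(2n)$. For $\lambda\in[-C,C]$, the set $\{k:\boldsymbol x[k]\ge\lambda\}$ equals $A_a$, where $a$ is the smallest parameter with $a\ge\lambda$. Its error for $f^\lambda$ is at most $\varepsilon/2+nh\le\varepsilon$. For $\lambda<-C$ the set is $E$, and for $\lambda>C$ it is $\emptyset$; both are optimal.

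Finally, if $\boldsymbol x[k]=a$, then $k\in A_a\setminus A_{a+h}$. Applying (14) at $a$ and at $a+h$ gives

$$a-\varepsilon/2\le\boldsymbol x^*[k]\le a+h+\varepsilon/2 .$$

Hence $|\boldsymbol x[k]-\boldsymbol x^*[k]|\le\varepsilon$. ∎
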